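# Stochastic Ratio Tracking with Sample Reuse: The Optimal Rate for Strongly Convex Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Xie proved that their Stochastic Ratios Tracking (SRT) algorithm converges linearly to a neighborhood of the solution when the sampled objectives are smooth and strongly convex. Their theorem needs thresholds tuned to the condition number $\kappa$ and the exact variance ratio $M_V$. We determine the optimal rate under the same hypotheses. The initial error decays like $e^{-\Theta(T/\sqrt\kappa)}$ in $T$ oracle calls, independently of $M_V$. The error due to noise decays first like $T^{-3}$, then like $T^{-4}$, then exponentially, and finally like $T^{-1}$. A ratio tracking algorithm with a fixed threshold attains this rate up to logarithmic factors, given only an upper estimate of $M_V$. With known constants the logarithms disappear. A matching lower bound holds for all zero-respecting methods.

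## 1 Introduction

Training a large model usually means minimizing an empirical risk
$$F(w)=\frac1n\sum_{i=1}^n f_i(w)$$
whose full gradient is too expensive to evaluate. Stochastic gradient descent (SGD) draws a mini-batch $S_k$, forms its average loss $F_{S_k}$, and sets
$$w_{k+1}=w_k-\alpha_k\nabla F_{S_k}(w_k).$$
Its performance depends heavily on the step length $\alpha_k$.

Sun and Xie [1] choose this length by tracking a progress ratio, which measures curvature, and a variance ratio, which measures noise. Write $f=F_S$ for a random mini-batch objective and call it a *sample*. Their hypotheses on the problem are the following.

**(A1)** The samples are independent and identically distributed with $\mathbb Ef=F$. Each is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**(A2)** For every $w$, $\mathbb E\nabla f(w)=\nabla F(w)$ and
$$\mathbb E\|\nabla f(w)-\nabla F(w)\|^2\le M_V\|\nabla F(w)\|^2+M.$$

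Let $w^*$ be the minimizer, $F^*=F(w^*)$, $\kappa=L/\mu$ and $V=M_V+1$. We allow any sampling distribution, and $w$ may lie in $\mathbb R^d$ or $\ell_2$. A *call* returns the value and gradient of one sample, new or previously drawn, at one point. The letters $c,C$ denote positive absolute constants.

The theorem of [1] also assumes that the estimated variance ratio equals $M_V$, and that the thresholds satisfy $1-\frac1{2\kappa}<c_1<c_2<1-\frac1{2\tau\kappa}$ for an adjustment factor $\tau>1$. Its contraction factor is then no better than $1-1/(V\kappa^2)$, and its error floor is at least $\kappa M/(2\mu V)$.

**Goals.** We ask for the best rate that (A1) and (A2) permit, and for a ratio tracking rule that attains it without knowing $L$, $\mu$, $\kappa$ or $M$.

**Stochastic Line Search and Accelerated Methods.** Stochastic Armijo search converges linearly under interpolation [2]. Without interpolation it can stall in a neighborhood of the solution [3]. The variants in [4] converge exactly, but more slowly than $1/T$. Recent methods adapt the batch size instead [5, 6].

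Among tuned methods, SGD has error $O(L\|w_0-w^*\|^2e^{-cT/\kappa}+M/(\mu T))$ [7]. If $M_V=0$, acceleration replaces $\kappa$ by $\sqrt\kappa$ [8]. For $M_V>0$ and $M=0$, the accelerated exponent in [9, 10] is $T/(V\sqrt\kappa)$. A square-root dependence on $V$ was proposed in [11], whose authors later reported an error in the proof. An improved dependence for convex problems with mean-squared smoothness is reported in [12]. These works do not require every sample to be strongly convex, and their bounds do not exploit that part of (A1).

**Contributions.** Define
$$\mathcal R_V(t)=\frac1t+\frac{\kappa^2\min\{V,t\}}{t^4}\,e^{-t/\sqrt{V\kappa}},\qquad \mathcal R_\infty(t)=\frac1t+\frac{\kappa^2}{t^3}.\tag{1}$$
We show that the optimal error consists of an initial error decaying like $e^{-\Theta(T/\sqrt\kappa)}$ and a noise term $(M/\mu)\mathcal R_V(\Theta(T))$. The main novelty is the second term of (1), for which we prove both the upper and the lower bound. We also attain this rate, up to logarithms, with the fixed progress threshold $1/2$.

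For example, take the target error $M/\mu$ and ignore logarithms. When $V\ge\sqrt\kappa$, the linear rates of [7, 9, 10] require order $\kappa$ calls. Our bound requires $\kappa^{5/8}$ calls when $V=\sqrt\kappa$, and at most $\kappa^{2/3}$ calls for every $V$.

## 2 The Ratio Tracking Algorithm with Sample Reuse

If $M=0$, every sample is minimized at $w^*$, so it suffices to run Nesterov's method on a single sample. This observation suggests taking long steps on few samples at first, and short steps on many samples once noise matters. SRT already allows a general search direction and evaluates each sample twice. We evaluate each sample several times to construct the direction.

Our step is an inexact stochastic proximal step; the stability of such steps is known [13, 14]. Extrapolating between inner loops follows [15, 16, 17], and sweeping geometrically through step lengths follows [18, 3].

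### 2.1 Step Length Selection

We use Nesterov's extrapolation [19] at two levels. Given $x$, an integer $K$ and $\eta>0$, set $x_0=z_0=x$. For $k=0,\dots,K-1$, form
$$y_k=\frac{kx_k+2z_k}{k+2},\qquad\text{compute }(x_{k+1},g_k)\text{ from }y_k,\qquad z_{k+1}=z_k-\frac{\eta(k+1)}2g_k.\tag{2}$$

**Progress Ratio Estimates.** The algorithm keeps an estimate $\alpha$ of $1/L$. A *step* of length $\gamma$ from $w$ draws a new sample $f$ and sets
$$\varphi=f+\frac1{4\gamma}\|\cdot-w\|^2,\qquad J=4\big\lceil\sqrt{\gamma/\alpha}\,\big\rceil,\qquad \eta=\frac{8\gamma}{J^2}\le\frac\alpha2.$$
It performs $J$ iterations of (2) from $w$, with $g_k=\nabla\varphi(y_k)$ and $x_{k+1}=y_k-\eta g_k$. Each iteration tests the progress ratio of [1] on $\varphi$:
$$\hat\rho_k=\frac{\varphi(y_k)-\varphi(x_{k+1})}{\eta\|g_k\|^2}\ge\frac12,\tag{3}$$
where $\hat\rho_k=1$ if $g_k=0$. The step returns
$$w^+=w-\gamma\sum_{k=0}^{J-1}\frac{2(k+1)}{J(J+1)}\nabla f(y_k)$$
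and costs $2J$ calls.

**Variance Ratio Estimates.** A *window* of length $N$ from $y$ takes $N$ successive steps $y=v_0,v_1,\dots,v_N$. Its average is $\bar v=\frac1N\sum_{s<N}v_s$.

A *run* performs $K$ iterations of (2) with $\eta=\gamma N/2$ and returns $x_K$. Each iteration uses one window from $y_k$ and sets
$$x_{k+1}=\bar v,\qquad g_k=\frac{y_k-v_N}{\gamma N}.$$

The variance ratio determines only how a run is divided into windows. Any upper estimate $\hat V\in[V,\infty]$ is allowed, and $\hat V=\infty$ requires no information.

### 2.2 Specification of the Algorithm

The initial estimate must satisfy $\alpha_0\in[1/L,1/\mu]$. By (A1), the quotient $\|w-w'\|/\|\nabla f(w)-\nabla f(w')\|$ has this property for any sample and any $w\ne w'$. Two preliminary calls therefore supply $\alpha_0$.

> **Algorithm 1: SRT with Sample Reuse**
>
> Input: $w_0$, $\alpha_0$, $\hat V$ and an integer $\ell\ge3$. Set $t=2^\ell$ and $\alpha=\alpha_0$.
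>
> 1. Set $x=w_0$.
> 2. *First sweep.* For $i=\ell,\ell-1,\dots,-\ell$, with $\gamma=4^i\alpha$:
>    - if $i\ge0$, advance $x$ by $\lceil \ell t2^{-i}/(i+1)^2\rceil$ steps;
>    - replace $x$ by the average of a window of length $32t\min\{1,2^{-i}\}$ from $x$.
> 3. *Second sweep, only if $\hat V\le t$.* Set $N=\lceil4\hat V\rceil$ and $K=16\lceil t/\hat V\rceil$. Advance $x$ by $\ell+1$ runs with $\gamma=\alpha$, then by one run for each $\gamma=4^{-j}\alpha$, $j=1,\dots,2\ell$.
> 4. Return $x$.
>
> Whenever (3) fails, halve $\alpha$ and return to line 1.

## 3 Convergence Results for the Algorithm

Both theorems are proved in the appendix.

**Convergence Theorem.** *Assume (A1) and (A2). Let $\hat V\in[V,\infty]$, $D\ge\|w_0-w^*\|$ and $h=2+\log_2\kappa$. Algorithm 1 makes at most $T=5000h\ell t$ calls. If $t\ge\sqrt{8\kappa}$, its output satisfies*
$$\mathbb E[F(x)-F^*]\le Ch\left[LD^2\exp\Big(-\frac{\ell t}{14h^2\sqrt\kappa}\Big)+\frac{\ell M}{\mu}\mathcal R_{\hat V}(t)\right].\tag{4}$$

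The exponent in (4) is $cT/(h^3\sqrt\kappa)$, compared with order $T/(V\kappa^2)$ in [1], and there is no error floor. With $\hat V=\infty$ the algorithm uses no problem constants. This choice affects the order of the bound only when $V<t<\kappa$. Running $\ell=3,4,\dots$ in succession removes the need to fix a budget and at most doubles the bound on the cost.

Following [20], call a method *zero-respecting* if it starts at $0$ and its queries and output use only coordinates on which some earlier gradient was nonzero. This class includes SGD, SRT, momentum and variance-reduced methods, diagonal AdaGrad, and Algorithm 1.

**Optimality Theorem.**

*(a) If $L,\mu,M_V$ are known and $T\ge C\sqrt\kappa$, there is a schedule of steps, windows and runs that makes at most $T$ calls and, under (A1) and (A2) with $\|w_0-w^*\|\le D$, achieves*
$$\mathbb E[F(x)-F^*]\le C\left[LD^2e^{-cT/\sqrt\kappa}+\frac M\mu\mathcal R_V(cT)\right].$$

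*(b) Let $\kappa\ge4$, $D^2\ge M/\mu^2$ and $T\ge\sqrt\kappa$. For every zero-respecting method making $T$ calls, some problem satisfying (A1), (A2) and $\|w^*\|\le D$ has*
$$\mathbb E[F(x)-F^*]\ge c\left[\mu D^2e^{-8T/\sqrt\kappa}+\frac M\mu\mathcal R_V(33T)\right].$$

The two bounds agree up to absolute constants, apart from the usual difference between $L$ and $\mu$ in front of the first exponential. For $V\le\kappa$, the noise term has the following regimes, with an exponential drop between the last two.

| Budget | Order of $\mathcal R_V(T)$ |
|---|---|
| $\sqrt\kappa\le T\le V$ | $\kappa^2/T^3$ |
| $\max\{V,\sqrt\kappa\}\le T\le\sqrt{V\kappa}$ | $V\kappa^2/T^4$ |
| $T\ge\sqrt{V\kappa}\log(e\kappa)$ | $1/T$ |

The upper bounds concern a modification of SRT, and we do not analyze the empirical variance estimator of [1]. The constants are not optimized, and we make no claim about practical performance.

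## 4 Conclusions

Under the hypotheses of the SRT theorem, the variance ratio need not slow the linear rate or change the eventual $M/(\mu T)$ error. Its unavoidable cost is the transient term in (1), and a progress test with a fixed threshold attains that cost up to logarithms. It remains open whether the range $V<T<\kappa$ can be handled optimally without an upper estimate of $M_V$, and whether the lower bound extends to all randomized methods.

## References

[1] S. Sun, Y. Xie. Stochastic ratios tracking algorithm for large scale machine learning problems. arXiv:2305.09978.

[2] S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, S. Lacoste-Julien. Painless stochastic gradient. arXiv:1905.09997.

[3] S. Vaswani, B. Dubois-Taine, R. Babanezhad. Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent. arXiv:2110.11442.

[4] X. Jiang, S. Stich. Adaptive SGD with Polyak stepsize and line-search. arXiv:2308.06058.

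[5] Y. Ji, G. Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525.

[6] B. Jastrzębski. A stochastic gradient method with self-piloted sample sizes. arXiv:2612.28818.

[7] S. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.

[8] N. Aybat, A. Fallah, M. Gürbüzbalaban, A. Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. arXiv:1901.08022.

[9] S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.

[10] K. Gupta, J. Siegel, S. Wojtowytsch. Nesterov acceleration despite very noisy gradients. arXiv:2302.05515.

[11] A. Mishkin, M. Pilanci, M. Schmidt. Faster convergence of stochastic accelerated gradient descent under interpolation. arXiv:2404.02378.

[12] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872.

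[13] H. Asi, J. Duchi. Stochastic (approximate) proximal point methods. arXiv:1810.05633.

[14] P. Richtárik, A. Sadiev, Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941.

[15] R. Frostig, R. Ge, S. Kakade, A. Sidford. Un-regularizing. arXiv:1506.07512.

[16] H. Lin, J. Mairal, Z. Harchaoui. Catalyst acceleration for first-order convex optimization. arXiv:1712.05654.

[17] A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, M. Zaheer. Understanding outer optimizers in local SGD. arXiv:2509.10439.

[18] X. Li, Z. Zhuang, F. Orabona. A second look at exponential and cosine step sizes. ICML, 2021.

[19] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[21] G. Lan, Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 2018.

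[22] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

## Appendix

### A Steps, Windows and Runs

For convex $\psi$, let $\psi^{(\lambda)}(w)=\min_p\{\psi(p)+\|p-w\|^2/(2\lambda)\}$ be its Moreau envelope, with minimizer $\operatorname{prox}_{\lambda\psi}(w)$. The gap $G_\lambda=F^{(\lambda)}-F^*$ is nonincreasing in $\lambda$ and satisfies
$$\frac{\|w-w^*\|^2}{2(\lambda+1/\mu)}\le G_\lambda(w)\le\frac{\|w-w^*\|^2}{2\lambda},\qquad G_\lambda\le F-F^*\le(1+\lambda L)G_\lambda.\tag{5}$$
The first inequality follows from strong convexity, and the next two from $p=w^*$ and $p=w$. For the last, take $p=\operatorname{prox}_{\lambda F}(w)$ and $g=\nabla F(p)=(w-p)/\lambda$. Smoothness gives
$$F(w)-F^*\le G_\lambda(w)+\tfrac\lambda2\|g\|^2+\tfrac{L\lambda^2}2\|g\|^2.$$
Since $\|g\|^2\le2L(F(p)-F^*)$, the last two terms total at most $\lambda LG_\lambda(w)$.

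**Lemma 1.** *In (2), put $a_k=\eta(k+1)/2$ and $A_k=\eta k(k+1)/4$. For a function $\psi$ and $\varepsilon\ge0$, define*
$$\Lambda_k(u)=\psi(x_{k+1})+\tfrac\eta2\|g_k\|^2+\langle g_k,u-y_k\rangle-\varepsilon.$$
*If $\mathbb E\Lambda_k(x_k)\le\mathbb E\psi(x_k)$ for all $k$, then for every fixed $u$,*
$$\mathbb E\psi(x_K)\le\sum_{k<K}\frac{a_k}{A_K}\mathbb E\Lambda_k(u)+\frac{\|x-u\|^2}{2A_K}+K\varepsilon.$$

**Proof.** We have $A_{k+1}=A_k+a_k$, $A_{k+1}y_k=A_kx_k+a_kz_k$ and $a_k^2\le\eta A_{k+1}$. Hence
$$\begin{aligned}A_k\Lambda_k(x_k)+a_k\Lambda_k(u)&\ge A_{k+1}(\psi(x_{k+1})-\varepsilon)+\tfrac12a_k^2\|g_k\|^2+a_k\langle g_k,u-z_k\rangle\\&=A_{k+1}(\psi(x_{k+1})-\varepsilon)+\tfrac12\|z_{k+1}-u\|^2-\tfrac12\|z_k-u\|^2.\end{aligned}$$
Take expectations, sum over $k$, and use $\sum_{k\le K}A_k\le KA_K$. ∎

**Lemma 2.** *If $\alpha\le1/L$, the test (3) always passes. For any $\alpha$, a step that passes all its tests satisfies*
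$$f^{(2\gamma)}(w)+\frac{\|w^+-u\|^2}{2\gamma}\le f(u)+\frac{\|w-u\|^2}{2\gamma}\qquad\text{for all }u.\tag{6}$$
*The point $w^+=\operatorname{prox}_{\gamma f}(w)$ also satisfies (6).*

**Proof.** Smoothness of $\varphi$ gives $\hat\rho_k\ge1-\frac\eta2(L+\frac1{2\gamma})\ge1-\frac{\alpha L}4-\frac18$. This proves the first claim.

Fix $f$ and apply Lemma 1 with $\psi=\varphi$ and $\varepsilon=0$. By (3) and convexity,
$$\Lambda_k(u)\le\varphi(y_k)+\langle g_k,u-y_k\rangle\le f(y_k)+\langle\nabla f(y_k),u-y_k\rangle+\frac{\|u-w\|^2}{4\gamma}\le\varphi(u).$$
Let $\underline f\le f$ be the average of these tangent planes of $f$, with weights $a_k/A_J$. Since $A_J\ge2\gamma$,
$$f^{(2\gamma)}(w)\le\varphi(x_J)\le\underline f(u)+\frac{\|u-w\|^2}{2\gamma}\qquad\text{for all }u.$$
The right side is minimized at $w^+$ and equals its minimum plus $\|u-w^+\|^2/(2\gamma)$. This gives (6).

For the proximal point, use strong convexity of the proximal objective and $f^{(\gamma)}\ge f^{(2\gamma)}$. ∎

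**Lemma 3.** *The convex function $\Phi=\mathbb Ef^{(2\gamma)}$ satisfies*

1. $\Phi(w)-F^*\ge\big(\frac\mu2\|w-w^*\|^2-\gamma M\big)/(1+2\gamma\mu)$;
2. $\Phi(w)-F^*\ge(1-4\gamma L)(F(w)-F^*)-2\gamma M$;
3. $\Phi(w)\ge F^{(\lambda)}(w)-\gamma M$ *whenever* $\lambda\ge2\gamma V$.

**Proof.** Let $\zeta=\nabla f(w^*)$, so that $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le M$. The envelope of the quadratic minorant of $f$ at $w^*$ is
$$f(w^*)+\frac{\langle\zeta,w-w^*\rangle+\frac\mu2\|w-w^*\|^2-\gamma\|\zeta\|^2}{1+2\gamma\mu}.$$
Taking expectations proves part 1.

The tangent plane at any fixed $p$ similarly gives
$$\Phi(w)\ge F(p)+\langle\nabla F(p),w-p\rangle-\gamma\,\mathbb E\|\nabla f(p)\|^2.$$
For part 2, take $p=w$. Convexity and smoothness give $\mathbb E\|\nabla f(w)-\zeta\|^2\le2L(F(w)-F^*)$, so $\mathbb E\|\nabla f(w)\|^2\le4L(F(w)-F^*)+2M$.

For part 3, take $p=\operatorname{prox}_{\lambda F}(w)$. By (A2), the right side is at least $F(p)+(\lambda-\gamma V)\|\nabla F(p)\|^2-\gamma M$, whereas $F^{(\lambda)}(w)=F(p)+\frac\lambda2\|\nabla F(p)\|^2$. ∎

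**Lemma 4.** *Suppose every step satisfies (6), and let $\theta=\gamma\mu/(1+2\gamma\mu)$. Taking $r$ steps from $x$ gives*
$$\mathbb E\|x^+-w^*\|^2\le(1-\theta)^r\|x-w^*\|^2+2\gamma M/\mu.\tag{7}$$
*If a window of length $N$ follows, its average satisfies (7) with the first term multiplied by $\min\{1,1/(\theta N)\}$. A window from $y$ satisfies*
$$(1-4\gamma L)\,\mathbb E[F(\bar v)-F^*]\le G_{\gamma N}(y)+2\gamma M.\tag{8}$$
*For a run from $x$ with $N\ge4V$ and $K\ge16$, put $\lambda=\gamma N/2$ and $A=\gamma NK^2/8$. Then*
$$\mathbb EG_\lambda(x_K)\le G_A(x)+\frac{8AM}{NK}.\tag{9}$$
*Moreover $G_A\le G_{4\lambda}$, and $G_A\le\frac18G_{4\lambda}$ if $\mu A\ge16$.*

**Proof.** Inequality (6) at $u=w^*$ and Lemma 3(1) give
$$\mathbb E\|w^+-w^*\|^2\le(1-\theta)\|w-w^*\|^2+\theta\cdot2\gamma M/\mu.$$
In particular, all iterates are square integrable. Iterating proves (7), and Jensen's inequality gives the claim about the average.

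Now sum (6) over a window, with $u$ determined before the window starts. By convexity of $\Phi$,
$$\mathbb E\Phi(\bar v)\le F(u)+\frac{\|y-u\|^2-\mathbb E\|v_N-u\|^2}{2\gamma N}.\tag{10}$$
Lemma 3(2) and minimization over $u$ give (8).

For a run, write $g=(y-v_N)/(\gamma N)$. By (10) and Lemma 3(3),
$$\mathbb EF^{(\lambda)}(\bar v)-\gamma M\le F(u)+\mathbb E\big[\langle g,y-u\rangle-\lambda\|g\|^2\big].$$
Given $u'$, choose $u=\operatorname{prox}_{\lambda F}(u')$. Young's inequality gives $F(u)+\langle g,u'-u\rangle\le F^{(\lambda)}(u')+\frac\lambda2\|g\|^2$. Therefore
$$\mathbb E\Big[F^{(\lambda)}(\bar v)+\tfrac\lambda2\|g\|^2+\langle g,u'-y\rangle-\gamma M\Big]\le F^{(\lambda)}(u').$$
This holds conditionally on the past for every $u'$ determined before the window, including $u'=x_k$. Apply Lemma 1 with $\psi=F^{(\lambda)}$, $\eta=\lambda$ and $\varepsilon=\gamma M$. Since $A_K\ge A$, $F^{(\lambda)}\le F$ and $K\gamma=8A/(NK)$, minimizing over the comparison point gives (9).

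Finally, $A\ge64\lambda$, and (5) gives $G_A\le\big(\frac1{\mu A}+\frac1{16}\big)G_{4\lambda}$. ∎

**Lemma 5.** *Let $s_j=4^{-j}s_0$ with $s_0>0$, and let $\bar s>0$ and $\sigma\ge0$. Suppose nonnegative numbers satisfy $Y_0\le2\sigma s_0$ and $Y_j\le q_jY_{j-1}+\sigma s_j$, where $q_j\le1$ always and $q_j\le1/8$ when $s_j\ge\bar s$. Then $Y_j\le10\sigma\max\{s_j,\bar s\}$.*

**Proof.** The bound $Y_j\le2\sigma s_j$ holds at $j=0$ and, by induction, as long as $s_j\ge\bar s$. At the last such index, $s_j<4\bar s$. All later increments total at most $\frac43\sigma\bar s$. ∎

### B Proof of the Convergence Theorem

**Failed tests and cost.** Call a pass with fixed $\alpha$ an *attempt*. By Lemma 2, $\alpha$ is halved only when it exceeds $1/L$. Thus $1/(2L)\le\alpha\le1/\mu$ throughout, and there are at most $h$ attempts.

In the second sweep, $64t\le NK\le160t$. An attempt therefore makes at most
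$$(14\ell+16)t+256(2\ell+1)t+1280(3\ell+1)t\le5000\ell t$$
calls.

Conditioning on passing the tests would bias the samples. Instead, couple each attempt to an *ideal attempt* that uses the same samples and is never interrupted: a step that fails a test returns $\operatorname{prox}_{\gamma f}(w)$. Every step of an ideal attempt satisfies (6), and a successful attempt has the same output as its ideal version.

The error of Algorithm 1 is thus at most the sum of the nonnegative errors of the ideal versions of the attempts it starts. Each attempt begins with fresh samples. It suffices to prove (4), without the factor $h$, for one ideal attempt.

**Distance in the first sweep.** Let $\gamma_i=4^i\alpha$, let $N_i\ge32$ be the window length at level $i$, and put
$$\bar\gamma=\frac1{\mu t}\Big(1+\frac\kappa t\Big),\qquad \gamma^\circ=\min\Big\{\frac1{8L},\frac1{\mu t}\Big\}.$$
If $\gamma_i\ge\bar\gamma$, then $\gamma_i\mu N_i=32t\mu\min\{\gamma_i,\sqrt{\alpha\gamma_i}\}\ge16$. Consequently
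$$\frac1{\theta N_i}=\frac1{\gamma_i\mu N_i}+\frac2{N_i}\le\frac18.$$
Split the distance recursion of Lemma 4 into its initial-error part and its noise part. By Lemma 5, the noise part after level $i$ is at most $20\max\{\gamma_i,\bar\gamma\}M/\mu$.

The initial-error part never increases. Let $i_0$ be the least $i\ge0$ with $\gamma_i\mu\ge1$. Then $4^{i_0}\le8\kappa$, so $i_0\le\ell$ and $i_0+1\le5h/4$. At this level $\theta\ge1/3$. Its preliminary steps therefore multiply the initial-error part by at most
$$E=\exp\big(-\ell t/(14h^2\sqrt\kappa)\big).$$

Let $i_1$ be the largest $i$ with $\gamma_i\le\gamma^\circ$. The bounds on $\alpha$ and $t^2\ge8\kappa$ give $-\ell\le i_1<0$. Also $\gamma_{i_1+1}\le4\bar\gamma$. After every level $i\le i_1+1$, we conclude that
$$\mathbb E\|x-w^*\|^2\le X:=D^2E+80\bar\gamma M/\mu.\tag{11}$$

**The case $\hat V>t$.** Each level $i\le i_1$ consists of one window. Apply (8), bounding $G_{\gamma N}$ by the squared distance through (5) at level $i_1$, and by $F-F^*$ afterwards. Since $\sum_{i\le i_1}4\gamma_iL\le2/3$, we have $\prod_{i\le i_1}(1-4\gamma_iL)\ge1/3$. Using $\gamma_{i_1}>\gamma^\circ/4$,
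$$\mathbb E[F(x)-F^*]\le3\Big(\frac X{64t\gamma_{i_1}}+\frac83\gamma^\circ M\Big)\le2\Big(\mu+\frac Lt\Big)X+\frac{8M}{\mu t}.$$
This is at most $C\big[LD^2E+\frac M{\mu t}(1+\kappa/t)^2\big]$. Directly from (1),
$$\frac1t\Big(1+\frac\kappa t\Big)^2\le6\mathcal R_{\hat V}(t)\qquad\text{if }t\le\hat V\text{ or }t\ge\kappa.\tag{12}$$
This settles the case.

**The case $\hat V\le t$.** Let $s_j=4^{-j}s_0$ be the value of $A$ at level $j$ of the second sweep. The choices of $N$ and $K$ give
$$\frac{64t^2}{L\hat V}\le s_0\le\frac{640t^2}\mu.$$
At the last level, $\mu s_{2\ell}<16$ and $\lambda L\le1$. By (5), the final function gap is at most twice the final envelope gap.

By (9), a run at level $j$ adds at most $s_jM/(8t)$. The first run has expected envelope gap at most $X/(2s_0)+s_0M/(8t)$. Between consecutive runs, $\lambda$ stays fixed or is divided by four, so the bounds of Lemma 4 can be chained.

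Suppose $\mu s_0\ge16$. The other $\ell$ runs at level $0$ contract by $8^{-\ell}=t^{-3}$ in total and leave a noise part of at most $2s_0M/(8t)$. Lemma 5 with $\bar s=16/\mu$ bounds the final expected envelope gap by
$$t^{-3}\mu X+\frac{20M}{\mu t}\le LD^2E+\frac{CM}{\mu t}.$$

Suppose instead that $\mu s_0<16$. Then $t^2<\hat V\kappa\le t\kappa$, so $t<\kappa$ and $\bar\gamma\le2\kappa/(\mu t^2)$. Summing the noise of all runs bounds the final expected envelope gap by
$$\frac{L\hat VX}{128t^2}+\frac{2(\ell+2)M}{\mu t}\le LD^2E+\frac{CM}\mu\Big(\frac{\kappa^2\hat V}{t^4}+\frac\ell t\Big).$$
Since $t<\sqrt{\hat V\kappa}$, the last parenthesis is at most $C\ell\mathcal R_{\hat V}(t)$. This proves (4). ∎

### C Proof of the Optimality Theorem

#### Part (a)

Set $\alpha=1/L$, so that no test fails. For an integer $t\ge\sqrt{8\kappa}$, we obtain error
$$C\big[LD^2e^{-t/(3\sqrt\kappa)}+(M/\mu)\mathcal R_V(t)\big]$$
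in $O(t)$ calls. Taking $t=\lfloor cT\rfloor$ then proves the claim. Define $\bar\gamma$ and $\gamma^\circ$ as above.

First take $\lceil t/\sqrt\kappa\rceil$ steps with $\gamma=1/\mu$, at cost $O(t)$. Then, for $j=1,2,\dots$, average a window of length $32\cdot4^j$ with $\gamma=4^{-j}/\mu$. Stop after the first window with $\gamma\le\bar\gamma$.

Window $j$ costs $O(4^j+2^j\sqrt\kappa)$, and the last has $4^j\le4\min\{t,t^2/\kappa\}$. The total cost is therefore $O(t)$. Each window contracts by $1/8$, so Lemma 4 gives
$$\mathbb E\|x-w^*\|^2\le X':=D^2e^{-t/(3\sqrt\kappa)}+4\bar\gamma M/\mu.$$

If $t\le V$ or $t\ge\kappa$, finish with a window of length $t$ and $\gamma=\gamma^\circ$. By (8), its error is at most $(\mu+8L/t)X'+4M/(\mu t)$. Now apply (12) with $V$ in place of $\hat V$.

Otherwise $V<t<\kappa$. Set
$$t'=\min\{t,\sqrt{V\kappa}\},\qquad N=\lceil4V\rceil,\qquad K=16\lceil t'/V\rceil,$$
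and choose $\gamma$ so that $A=16t'^2/(LV)$. Then $\gamma\le1/(8L)$ and $\mu A\le16$. One run costs $O(t')$ and gives
$$\mathbb EG_\lambda\le\frac{X'}{2A}+\frac{2M}{\mu t'}.$$

If $t'<t$, then $\mu A=16$. In that case perform $\lceil t/t'\rceil$ more runs. Continue with runs that each double $K$ and divide $\gamma$ by four, until $K$ has grown by a factor of at least $t/t'$. These changes preserve $A$ and halve the added noise. Every further run contracts by $1/8$, and the total cost is $O(t)$.

Whether $t'=t$ or $t'<t$, we now have
$$\mathbb EG_\lambda\le\frac{4X'}A\,8^{-t/t'}+\frac{4M}{\mu t},\qquad \gamma\le\frac1{\mu t}.$$
By (8), one last window with the current $\gamma$ and $N$ has error at most $2\mathbb EG_\lambda+4\gamma M$. Finally, $1/A\le L$ and $\bar\gamma\le2\kappa/(\mu t^2)$. The noise part of $8^{-t/t'}X'/A$ is therefore at most
$$\frac{\kappa^2VM}{\mu t^4}\Big(\frac t{t'}\Big)^28^{-t/t'}\le\frac{C\kappa^2VM}{\mu t^4}e^{-t/\sqrt{V\kappa}}.$$
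This proves part (a). ∎

#### Part (b)

It suffices to give a separate example for each of the three terms. The first two constructions below are classical. The third gives the polynomial transient.

**The statistical term.** Let $f(w)=\frac\mu2(w-\xi)^2$, where $\xi$ is Gaussian with variance $M/\mu^2$ and mean $\pm\sqrt{M/(\mu^2T)}$. Any test based on $T$ samples mistakes the sign with average probability greater than $0.15$. For one of the signs, the expected error is therefore at least $cM/(\mu T)$.

If $T>\kappa/128$, this also dominates the transient term. When treating that term, we may thus assume $T\le\kappa/128$ and $M>0$.

**The exponential terms.** For $Q\ge4$, Nesterov [19, §2.1.4] constructs a $\mu$-strongly convex, $\mu Q$-smooth quadratic $H$ on $\ell_2$ with two properties:

- Its minimizer is a prescribed multiple of $(r^j)_{j\ge1}$, where $r=\frac{\sqrt Q-1}{\sqrt Q+1}\ge e^{-4/\sqrt Q}$.
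- At a point supported on the first $j$ coordinates, its gradient is supported on the first $j+1$.

As in [21], take $b$ blocks $w^1,\dots,w^b$, set $Q=\kappa/b$, and sample uniformly from
$$f_i(w)=\tfrac\mu2\|w\|^2+b\big(H(w^i)-\tfrac\mu2\|w^i\|^2\big).$$
Then (A1) holds and $F(w)=\sum_iH(w^i)$. Each call advances at most one block by one coordinate. Strong convexity and Jensen's inequality give
$$F(x)-F^*\ge\tfrac\mu2\|w^*\|^2r^{2T/b}\ge\tfrac\mu2\|w^*\|^2e^{-8T/\sqrt{b\kappa}}.\tag{13}$$
For $b=1$ there is no noise, and $\|w^*\|=D$ gives the first term of the theorem.

For general $b$, use $\mu\|w\|\le\|\nabla F(w)\|+\mu\|w^*\|$ to bound the variance by
$$b\|\nabla F(w)-\mu w\|^2\le8b\|\nabla F(w)\|^2+2b\mu^2\|w^*\|^2.$$
Suppose $\sqrt{V\kappa}/128\le T\le\kappa/128$, which implies $V\le\kappa$. Choose $b=\max\{1,\lfloor M_V/8\rfloor\}$ and $\|w^*\|^2=M/(2b\mu^2)$. Then (A2) holds, $Q\ge4$ and $V/17\le b\le V$. The right side of (13) is at least
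$$\frac M{4\mu V}e^{-33T/\sqrt{V\kappa}}.$$
This gives the transient term, because $\kappa^2V/T^4\le128^4/V$ in this range.

**The polynomial transient.** It remains to treat
$$\sqrt\kappa\le T<\sqrt{V\kappa}/128,\qquad T\le\kappa/128.$$
We use two families of samples. The first moves the minimizer away from the origin while creating little noise there. The second vanishes at the minimizer but penalizes undiscovered coordinates. Both use a smoothed maximum with staggered offsets, an idea from [22].

*The building block.* For a block $I$ of $m$ coordinates, numbered $1,\dots,m$, and for $a>0$, put $c_j=a(1+j/m)$ and
$$\phi_{I,a}(w)=\max\Big\{\sum_{j=1}^m\big[\pi_j(c_j-w_j)-\tfrac12\pi_j^2\big]:\ \pi\ge0,\ \sum_j\pi_j\le\frac am\Big\}.$$
This function is nonnegative, convex and $1$-smooth. Its gradient is $-\pi$, where $\pi$ is the projection of $(c_j-w_j)_j$ onto the constraint set. Thus $\pi_j=(c_j-w_j-\vartheta)_+$ for some $\vartheta\ge0$, and the sum constraint is tight if $\vartheta>0$. Four properties follow.

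1. If $\pi_j>0$, then $w_j<2a$. If all $w_j\ge2a$, then $\phi_{I,a}(w)=0$.
2. If some $w_j\le a$, then $\sum_j\pi_j=a/m$, because $c_j-w_j\ge a/m$.
3. At most one coordinate with $w_j=0$ has $\pi_j>0$. Otherwise the one with the larger offset would have $\pi_j>a/m$.
4. If some $w_j=0$, then $\phi_{I,a}(w)\ge a^2/(2m)$, as one sees by placing all the mass on $j$.

*The instance.* Choose powers of two $d$ and $b$ with
$$2T\le d<4T,\qquad 16d^2/\kappa\le b<32d^2/\kappa.$$
Let $k$ be the largest power of two not exceeding $\min\{V/16,d\}$. The range of $T$ gives $V>128^2$, $b\le d$ and $b<V/32$. Consequently
$$4b+8k\le M_V,\qquad k\ge\min\{V,T\}/32.$$

Partition the $d$ coordinates into $b$ blocks $I$ of size $m=d/b$, and separately into $k$ blocks $I'$ of size $d/k$. Set $a^2=M/(16b\mu^2d)$. The samples are
$$\tfrac\mu2\|w\|^2+\tfrac L2\phi_{I,a}(w)\quad\text{with probability }\tfrac1{2b}\text{ each},$$
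$$\tfrac\mu2\|w\|^2+\tfrac L2\phi_{I',a/4}(w)\quad\text{with probability }\tfrac1{2k}\text{ each}.$$
They satisfy (A1). Their mean is $F=\frac\mu2\|w\|^2+P+U$, where
$$P=\omega\sum_I\phi_{I,a},\qquad U=\frac L{4k}\sum_{I'}\phi_{I',a/4},\qquad \omega=\frac L{4b}\ge4\mu m^2.$$

*The minimizer.* Using the offsets of the first family, set $w_j^*=c_j\omega/(\omega+\mu)$. On each block $I$, the numbers $c_j-w_j^*$ are nonnegative and sum to at most $2am\mu/\omega\le a/m$. Hence $\pi_j=c_j-w_j^*$ and $\mu w^*+\nabla P(w^*)=0$.

Also $w_j^*\ge a/2$, so $U(w^*)=0$ by property 1. Therefore $w^*$ minimizes $F$, and
$$F(w)-F^*\ge U(w),\qquad \|w^*\|^2\le4a^2d\le D^2.\tag{14}$$

*Verification of (A2).* Fix $w$, and write $p=-\nabla P(w)$, $q=-\nabla U(w)$ and $g=\nabla F(w)$. Then $p,q\ge0$ and $p+q=\mu w-g$. By property 1,
$$0\le p_j+q_j\le2\mu a+|g_j|\qquad\text{for every }j.\tag{15}$$
In particular, $\|p\|^2\le8\mu^2a^2d+2\|g\|^2$.

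Suppose $q$ is nonzero somewhere on a block $I$. Then some $w_j<a/2$ in that block. Property 2 gives
$$\|(p+q)_I\|\ge\|p_I\|\ge\frac{\omega a}{m^{3/2}}\ge4\mu a\sqrt m.$$
On the other hand, (15) gives $\|(p+q)_I\|\le2\mu a\sqrt m+\|g_I\|$. Together these imply $\|q_I\|\le\|(p+q)_I\|\le2\|g_I\|$. Summing over blocks yields $\|q\|^2\le4\|g\|^2$.

The variance is therefore at most
$$\mathbb E\|\nabla f(w)-\mu w\|^2=2b\|p\|^2+2k\|q\|^2\le(4b+8k)\|g\|^2+16b\mu^2a^2d\le M_V\|g\|^2+M.$$

*The error.* By property 3, each call reveals at most one new coordinate, whichever sample is queried. At least $d/2$ coordinates of the output $x$ are therefore zero, and they meet at least $k/2$ of the blocks $I'$. By (14) and property 4,
$$F(x)-F^*\ge\frac L{4k}\cdot\frac k2\cdot\frac{(a/4)^2}{2d/k}=\frac{\kappa Mk}{2^{12}\mu bd^2}\ge2^{-30}\,\frac M\mu\cdot\frac{\kappa^2\min\{V,T\}}{T^4}.$$
This proves part (b). ∎
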